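# The Optimal Exponential Base for the Best-Belief Step of α-min under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The solver α-min builds compact solutions of finite-horizon POMDPs by repeatedly finding the belief at which its lower bound is furthest below the Bellman backup. Its authors bound the cost of this step by a power of 2 in a number of facets, and suggest that the bound can be improved. This paper determines how far, assuming the Strong Exponential Time Hypothesis (SETH). Let $F$ be the number of facets of the downward-closed hull of the backed-up α-vectors, and let the number of states $|S|$ be part of the input. Fix $\beta>1$ and $\gamma\ge1/\beta$. If $1/\beta+1/(\beta\gamma)^2\le1$, the step can be solved exactly in time $\beta^F\gamma^{|S|}$, up to a polynomial factor. Otherwise it cannot, unless SETH fails. The optimal base in $F$ alone is therefore the golden ratio. The same threshold holds when $F$ is replaced by the number of selected α-vectors plus $|S|$. The lower bounds hold for stationary two-step POMDPs at inverse-polynomial precision. They apply to calls that exact α-min really makes, from a suitable initial belief and with ties resolved in favour of the first action.

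## 1 Introduction

A policy for a Partially Observable Markov Decision Process (POMDP) is easier to explain when it uses few α-vectors. Dujardin *et al.* [2015] designed α-min for this purpose. It selects vectors one at a time, each at the belief where the current approximation is worst. Finding that belief is the expensive step, and they solve it through a sequence of mixed integer linear programs. Their Proposition 7 bounds the cost by a polynomial times $2^{N_f+|S|+1}$, where $N_f$ counts facets of the polyhedron of backed-up vectors. They expect that a better bound exists, though not a polynomial one.

We find the best possible exponential base under SETH. The upper bound combines classical tools for vertex enumeration. The main contribution is the matching lower bound, which applies to every algorithm for the step. To obtain an exact base, a reduction must spend almost every facet on encoding variables. It must also respect the structure of α-min: the selected vectors are vertices of the same polyhedron whose facets are counted, and they are chosen greedily.

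Section 2 defines the problem. Section 3 explains the threshold, gives the algorithm and reviews earlier work. Section 4 builds the hard instances and ends with the main result, Theorem 10. Section 5 draws consequences for α-min and for polytope containment, and Section 6 discusses the limits of the result.

Table 2 collects the notation. Complete proofs follow the references.

## 2 POMDP Overview

A finite-horizon POMDP has states $S$, actions $A$, observations $O$ and time-steps $0,\dots,T-1$. Action $a$ has a reward vector $r_a$, transition probabilities $\tau_a(s,s')$ and observation probabilities $\Omega_a(s',z)$, all rational. Put $M_{a,z}(s',s)=\tau_a(s,s')\Omega_a(s',z)$. For $b\ge0$, let $|b|$ be the sum of its entries. The set of beliefs is $B=\{b\ge0:|b|=1\}$.

Given the vectors $\tilde\Gamma_{t+1}$ kept at time $t+1$, the *candidates* at time $t$ are

$$P(\tilde\Gamma_{t+1})=\Big\{r_a+\sum_{z\in O}M_{a,z}^{\top}\alpha^z:\ a\in A,\ \alpha^z\in\tilde\Gamma_{t+1}\Big\}.$$

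For a finite set $Y\subset\mathbb R^d$, we call $Y^\downarrow=\operatorname{conv}Y-\mathbb R^d_+$ a *lower polyhedron*. We write $h_Y(b)=\max_{y\in Y}y\cdot b$, for finite sets and polyhedra alike.

Let $D_t=P(\tilde\Gamma_{t+1})^\downarrow$. Its vertices are the non-dominated candidates. The Bellman backup at $b$ has value $h_{D_t}(b)$, and a candidate $\bar\alpha(b)$ attaining it can be found in polynomial time. The error of a nonempty set $\tilde\Gamma_t$ of candidates is

$$\operatorname{gap}(\tilde\Gamma_t)=\max_{b\in B}\big[h_{D_t}(b)-h_{\tilde\Gamma_t}(b)\big].\tag{1}$$

The solver α-min takes $\tilde\Gamma_{T-1}$ to be the non-dominated reward vectors and works backwards in time. At time $t$ it starts from the backup of an initial belief. It then repeatedly finds a maximizer $b^*$ of (1) and adds $\bar\alpha(b^*)$, up to a budget of $N$ vectors. We say *exact α-min* when the maximizers are exact. Under the *first-action rule*, $\bar\alpha(b)$ uses the first optimal action in the order of the input.

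**Definition 1.** *The input of BEST-BELIEF is a POMDP, the sets $\tilde\Gamma_{t+1}$ and $\tilde\Gamma_t$, and a precision $\epsilon_p\ge0$. The output is a belief, of polynomial bit length, that attains the maximum in (1) to within $\epsilon_p$.*

We study two parameters, both at least $|S|$:

- $F$ is the number of facets of $D_t$.
- $E=|\tilde\Gamma_t|+|S|$ is the number of inequalities describing the epigraph of $h_{\tilde\Gamma_t}$ over $B$.

The notation $O^*$ hides a polynomial in the input length and in the parameter used.

SETH states that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$ [Impagliazzo and Paturi, 2001].

We use the Sparsification Lemma in the following form [Impagliazzo *et al.*, 2001; Impagliazzo and Paturi, 2001]. For all $q$ and $\delta>0$ there is a constant $\Delta$ such that any $q$-CNF can be rewritten, in time $O^*(2^{\delta\nu})$, as a disjunction of at most $2^{\delta\nu}$ $q$-CNFs on the same variables. In each of them, every variable occurs in at most $\Delta$ clauses.

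## 3 The threshold principle

Throughout, $\beta>1$ and $\gamma\ge1/\beta$ are constants. The results turn on the condition

$$\frac1\beta+\frac1{(\beta\gamma)^2}\le1.\tag{2}$$

It comes from counting vertices.

**Lemma 1.** *If (2) holds, the vertices of a pointed polyhedron in $\mathbb R^d$ given by $n$ rational inequalities can be listed in time $O^*(\beta^n\gamma^d)$.*

The maximum in (1) can be found by examining the vertices of the epigraph of $h_{\tilde\Gamma_t}$, or those of $D_t$. The facets of $D_t$ are not given, so Algorithm 1 discovers them first.

**Algorithm 1** Find the best belief from the vertices of $D_t$

```
1: I ← the inequalities α_s ≤ h_{D_t}(e_s), s ∈ S
2: while the polyhedron defined by I has a vertex α outside D_t do
3:     add to I a facet inequality of D_t that α violates
4: for each vertex α of the polyhedron defined by I do
5:     maximize α·b − h_{Γ̃_t}(b) over B by linear programming
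6: return the best belief found
```

**Proposition 2.** *If (2) holds, BEST-BELIEF can be solved exactly in time $O^*(\beta^{\min(F,E)}\gamma^{|S|})$.*

For the converse we need lower polyhedra with many vertices. The next one is a projective image of a truncated dual cyclic polytope [Gale, 1963].

**Lemma 3.** *For integers $f>2k\ge2$ there are positive rational vectors $n_i$ such that*

$$Q=\{x\in\mathbb R^{2k}:\ x\le0,\ \ n_i\cdot x\le-1\ \text{ for } i=2k+1,\dots,f\}$$

*is a lower polyhedron with at least $\binom{f-k}{k}-1$ vertices.*

Several earlier results concern this problem. Examining the vertices of the epigraph is the idea of Cheng's [1988] linear support algorithm. Algorithm 1 is an outer approximation scheme in the style of Benson [1998], and it uses facet generation as Dujardin *et al.* [2015] do. They derive the NP-hardness of (1) from Littman *et al.* [1995]. Their later solvers [Dujardin *et al.*, 2017] take a different approach to the budget $N$.

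Geometrically, (1) is a containment question. Deciding whether a polytope given by inequalities lies in one given by points is coNP-complete [Freund and Orlin, 1985], and Kellner and Theobald [2014] study it as a bilinear program. Knauer *et al.* [2015] and König [2014] prove W[1]-hardness in the dimension for norm maximization and Hausdorff distances. Their reductions store discrete choices in the factors of a product of polygons, an idea we use with $Q$ as the factor. To our knowledge, the optimal exponential base was not known either for (1) or for containment.

## 4 A satisfiability approach

Fix $f>2k\ge2$ with $\binom{f-k}{k}\ge3$, and let $w=\lfloor\log_2(\binom{f-k}{k}-1)\rfloor$. Choose a set $\mathcal V$ of $2^w$ vertices of $Q$, and identify them with the truth assignments to $w$ variables.

Let $\Psi$ be a $q$-CNF without empty clauses in which each variable occurs at most $\Delta$ times. Its variables are split into $m$ *blocks* of $w$. In this section, constants and degrees of polynomials may depend on $f,k,q,\Delta$, and $m$ is sufficiently large.

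**Definition 2.** *An instance of BEST-BELIEF at $t=0$ encodes $\Psi$ if:*

- *its POMDP is stationary, with $T=2$ and rewards in $(0,1]$;*
- *$\tilde\Gamma_1$ is the set of non-dominated reward vectors, and $\tilde\Gamma_0$ consists of vertices of $D_0$;*
- *it comes with rationals $g^*$ and $\epsilon\ge1/\operatorname{poly}(m)$ such that the gap equals $g^*$ if $\Psi$ is satisfiable and is at most $g^*-\epsilon$ otherwise.*

Solving such an instance with $\epsilon_p=\epsilon/2$ decides $\Psi$.

We first reduce the construction of a POMDP to geometry. A *list of sums* is a sequence of Minkowski sums $Y_a=Y_{a,1}+\dots+Y_{a,J}$, $a=1,\dots,n$, whose summands are explicit nonempty finite subsets of $\mathbb Q^d$. Shorter sums are padded with $\{0\}$. The list *generates* the lower polyhedron $D=(\bigcup_aY_a)^\downarrow$.

**Lemma 4.** *From a list of sums one can build, in polynomial time, a stationary POMDP with $T=2$, $d+4$ states and rewards in $(0,1]$. Up to a translation and a positive scaling of α-vectors, it has the following properties at $t=0$.*

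1. *$D_0=D\times\mathbb R^4_-$.*
2. *Only the first $n$ actions can be optimal. At a belief whose first $d$ entries are $b$, action $a\le n$ has value $h_{Y_a}(b)$, and its best candidates have the form $(y,0)$ with $y\in Y_a$.*

*The scaling shrinks gaps by at most a polynomial in the length of the list and its largest absolute entry.*

When the gap is positive, its maximizers put no mass on the four added states. We can therefore run α-min directly on a list of sums.

Next we use the selected vectors to confine the best belief to a prescribed polytope. Coordinates are grouped into $m$ blocks of constant size. We write $\xi_j$ for the part of $\xi$ in block $j$, and $\mathbf 1_j$ for the indicator vector of that block. A vector *touches* a block if it is nonzero there. A family of vectors is *sparse* if each vector touches $O(1)$ blocks and each block is touched by $O(1)$ vectors.

**Definition 3.** *A nonempty polytope*

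$$\mathcal P=\{\xi\ge0:\ |\xi_j|=1\text{ for all }j,\ \ g\cdot\xi\ge0\text{ for all }g\in\mathcal G\}$$

*is local if $\mathcal G$ is a sparse family of nonzero integer vectors with entries $O(1)$, and the following error bound holds. Whenever $\xi\ge0$ violates each constraint by at most $\eta$, some point of $\mathcal P$ is within $O(\eta)$ of $\xi$ in every coordinate.*

Let $I_g$ be the set of blocks touched by $g$, and define

$$\mathcal U=\{K\mathbf 1_j:\ j\le m\}\ \cup\ \Big\{g+\frac K{|I_g|}\sum_{j\in I_g}\mathbf 1_j:\ g\in\mathcal G\Big\}.$$

Choose the constant $K$ large and divisible by every $|I_g|$. Then $\mathcal U$ is sparse, and each of its vectors has bounded positive integer entries throughout the blocks it touches.

**Lemma 5.** *Let $\mathcal P$ be local. Let $H$ be positively homogeneous on the nonnegative orthant and $O(1)$-Lipschitz for the $\ell_1$ norm. For every $\Lambda\ge m^{5/2}$,*

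$$\max_{b\ge0,\ |b|=1}\Big[H(b)+\Lambda\min_{u\in\mathcal U}u\cdot b\Big]=\frac{\max_{\mathcal P}H+\Lambda K}{m}.$$

*The maximum is attained at $\xi/m$ for any maximizer $\xi$ of $H$ on $\mathcal P$.*

Taking $\mathcal P$ to be a product of truncated copies of $Q$ settles the parameter $E$.

**Proposition 6.** *One can build in polynomial time an instance encoding $\Psi$ with $|S|=(2k+1)m+6$ and $E\le(f+2)m+6$. From a suitable initial belief, exact α-min reaches $\tilde\Gamma_0$ however ties are resolved.*

This construction gives no useful bound on $F$. To control $F$, we make the backup itself essentially a product of copies of $Q$ and put the formula into $\mathcal P$.

Scale and translate $Q$ so that its vertices are integral and one of them is $0$. Let

$$X=Q\times\{(0,0),(1,-1)\}^\downarrow\times\mathbb R^4_-\ \subset\mathbb R^{2k+6}.$$

This lower polyhedron has at most $f+7$ facets, and $0$ is a vertex. We call the second coordinate of the middle factor the *flag*. It is nonpositive on $X$. Let the integer $\rho\ge1$ bound the absolute entries of the vertices of $X$.

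**Lemma 7.** *There are constants $c_1,c_2>0$ such that one can build in polynomial time a local polytope $\mathcal P\subset\mathbb R^{(2k+6)m}$ with the following properties. All flags vanish on $\mathcal P$. The maximum of $h_{X^m}$ on $\mathcal P$ equals $c_1m$ if $\Psi$ is satisfiable and is at most $c_1m-c_2$ otherwise.*

The vectors $-\Lambda u$ that would enforce $\mathcal P$ are dominated in $X^m$. Giving each its own state or facet would change the base. The next lemma makes them all non-dominated at a constant total cost.

**Lemma 8.** *Let $\mathcal W\subset\mathbb R^{(2k+6)m}$ be a sparse family. Suppose that, on the blocks they touch, its vectors take all their entries from a set $\mathcal N$ of $O(1)$ integers, each larger than $2m\rho$ and at most $\operatorname{poly}(m)$. Then there is a lower polyhedron $D'$, with $O(1)$ additional coordinates and at most $(f+7)m+O(1)$ explicit inequalities, such that:*

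1. *$D'$ projects onto $X^m$, and the additional coordinates are nonpositive on $D'$.*
2. *Each $u\in\mathcal W$ gives a vertex $\operatorname{lift}(u)=(-u,\zeta_u)$ of $D'$, where the entries of $\zeta_u$ lie in $[-1,0]$.*
3. *$D'$ is generated by a list of sums that can be built in polynomial time and has polynomially bounded entries.*

It remains to make α-min select these vertices. A further factor with $O(\log m)$ facets steers its choices.

**Proposition 9.** *One can build in polynomial time an instance encoding $\Psi$, together with the facets of $D_0$, such that $|S|=(2k+6)m+O(\log m)$ and $F\le(f+7)m+O(\log m)$. From a suitable initial belief, exact α-min with the first-action rule reaches $\tilde\Gamma_0$.*

In both propositions the overhead per block is independent of $f$ and $k$. It becomes negligible when $Q$ is large, which gives the main result.

**Theorem 10.** *Let $\beta>1$ and $\gamma\ge1/\beta$.*

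*(a) If (2) holds, BEST-BELIEF can be solved exactly in time $O^*(\beta^{\min(F,E)}\gamma^{|S|})$.*

*(b) If (2) fails and SETH holds, it can be solved neither in time $O^*(\beta^F\gamma^{|S|})$ nor in time $O^*(\beta^E\gamma^{|S|})$.*

*Part (b) holds even for stationary POMDPs with $T=2$ and rewards in $(0,1]$, at inverse-polynomial precision, with $\tilde\Gamma_0$ a set of non-dominated vectors that exact α-min reaches from a given initial belief under the first-action rule. For the parameter $F$, the facets may be supplied with the input.*

## 5 Consequences

Dujardin *et al.* [2015] count facets of $C_t=D_t\cap\mathbb R_+^{S}$. With positive rewards, $C_t$ has the $F$ facets of $D_t$ and $|S|$ coordinate facets. Their procedure starts with $|S|$ of the former. So $N_f$ can be read in three ways, and Theorem 10 covers all of them. An exponent $F+j|S|$ with base $c$ corresponds to $\beta=c$ and $\gamma=c^j$.

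**Table 1:** The smallest base that can replace 2 in $2^{N_f+|S|+1}$, under SETH.

| $N_f$ counts | $N_f+\lvert S\rvert$ | Equation | Optimal base |
|---|---|---|---|
| facets still to be generated | $F$ | $c^2=c+1$ | 1.618… |
| all facets of $D_t$ | $F+\lvert S\rvert$ | $c^4=c^3+1$ | 1.380… |
| all facets of $C_t$ | $F+2\lvert S\rvert$ | $c^6=c^5+1$ | 1.285… |

The parameter $E$ gives a bound in terms of the user's budget. Let $\varphi$ be the golden ratio. Every step of exact α-min with budget $N$ can be performed in time $O^*(\varphi^{N+|S|})$. Under SETH no smaller base is possible, since the hard call occurs in a run with $N=|\tilde\Gamma_0|+1$.

The threshold also applies outside POMDPs.

**Corollary 11.** *Consider deciding whether a polytope in $\mathbb R^d$ given by $n$ inequalities lies in the convex hull of given points. If (2) holds, this takes time $O^*(\beta^n\gamma^d)$. If (2) fails, that running time is impossible under SETH.*

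## 6 Discussion

Under SETH, no method improves on the exponential base that vertex enumeration achieves for the best-belief step. This includes reformulations of the integer program. The result concerns the worst case, and integer programming may well be faster on applications.

The hard instances have a growing number of states, polynomially many actions and observations, and inverse-polynomial precision. The theorem does not address constant precision or a fixed number of states or observations. The bounds for $F$ and $E$ use different instances, so a better algorithm may exist when both parameters are small at once.

The first-action rule is needed only to show that α-min reaches the instances of Proposition 9. They are valid inputs of BEST-BELIEF under any rule. Whether the same base in $F$ can be forced along a run without ties remains open.

**Table 2:** Notation.

| Symbol | Meaning |
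|---|---|
| $D_t$, $F$ | Lower polyhedron of the candidates, and its number of facets |
| $E$ | Number of selected vectors plus number of states |
| $h_Y$ | Support function of $Y$ |
| $Q$, $\mathcal V$ | Polyhedron of Lemma 3, and the vertices used as assignments |
| $m$, $w$ | Number of blocks, and variables per block |
| $\mathcal P$, $\mathcal U$ | Local polytope, and the vectors that enforce it |

## Supplementary Material: Proofs

### Proof of Lemma 1

By the Upper Bound Theorem [McMullen, 1970], a $d$-polytope with $n$ facets has at most

$$\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{n-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}$$

vertices. Each term has the form $\binom{f-k}{k}$ with $|f-n|\le2$ and $|2k-d|\le2$. The binomial theorem and (2) give

$$\binom{f-k}{k}\beta^{-(f-2k)}(\beta\gamma)^{-2k}\le\Big(\frac1\beta+\frac1{(\beta\gamma)^2}\Big)^{f-k}\le1.$$

Thus $\binom{f-k}{k}\le\beta^f\gamma^{2k}$, and the polytope has $O(\beta^n\gamma^d)$ vertices.

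Given a nonempty pointed polyhedron, bound the sum of the slacks by a number of polynomial bit length that is large enough to keep every vertex. Then relax the right-hand sides by a symbolic lexicographic perturbation. The result is a simple $d$-polytope with at most $n+1$ facets, and each original vertex is the limit of one of its vertices. Reverse search lists the vertices of a simple polytope in polynomial time per vertex [Avis and Fukuda, 1992]. Discard the limits that lie on the added hyperplane. ∎

### Proof of Proposition 2

The epigraph $\{(b,v):b\in B,\ v\ge\alpha\cdot b\text{ for all }\alpha\in\tilde\Gamma_t\}$ has dimension $|S|$ and $E$ inequalities. The function $h_{D_t}(b)-v$ is convex and decreasing in $v$, so it is maximized at a vertex. Lemma 1 gives the bound in $E$.

For $F$, translate coordinates so that $0$ is interior to $D_t$. The polar $\{y\ge0:h_{D_t}(y)\le1\}$ is then a polytope whose nonzero vertices correspond to the facets of $D_t$. It is the projection of the system

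$$y\ge0,\qquad r_a\cdot y+\sum_zv_{a,z}\le1,\qquad v_{a,z}\ge\alpha\cdot M_{a,z}y\qquad(a\in A,\ z\in O,\ \alpha\in\tilde\Gamma_{t+1}).$$

Given a point $x$, linear programming with lexicographic tie-breaking finds a vertex $y$ of the polar that maximizes $x\cdot y$. Either $x\cdot y\le1$ and $x\in D_t$, or $y$ defines a facet violated by $x$.

The initial inequalities of Algorithm 1 are facets, and each round adds a new one. So there are at most $F$ rounds, each covered by Lemma 1. When the loop ends, the polyhedron contains $D_t$, its vertices lie in $D_t$, and its recession cone is $\mathbb R^S_-$. It therefore equals $D_t$. Lines 4–6 compute (1) by exchanging the two maximizations. Running both methods in parallel proves the claim. ∎

### Proof of Lemma 3

Let $L_1,\dots,L_{2k}$ be the Lagrange polynomials for the nodes $1,\dots,2k$, and let $p_0(i)=\prod_{s=1}^{2k}(i-s)$. Choose an integer $c\ge2$ such that $n_{i,s}=c+L_s(i)/p_0(i)$ is positive for all $2k<i\le f$ and $s\le 2k$. Then $Q$ has recession cone $\mathbb R_-^{2k}$, so it is a lower polyhedron.

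Associate with $x$ the polynomial

$$p_x=-\sum_sx_sL_s-\Big(1+c\sum_sx_s\Big)p_0.$$

We have $p_x(s)=-x_s$ for $s\le2k$, and $p_x(i)=(-n_i\cdot x-1)p_0(i)$ for $2k<i\le f$. Hence $x\in Q$ exactly when $p_x\ge0$ on $\{1,\dots,f\}$.

For a polynomial $p$ of degree at most $2k$, let $\ell(p)$ be $c\sum_{s\le2k}p(s)$ minus its coefficient of degree $2k$. The map $x\mapsto p_x$ is an affine bijection onto the hyperplane $\ell=1$.

There are $\binom{f-k}{k}$ ways to choose $k$ disjoint pairs of consecutive integers in $\{1,\dots,f\}$. The monic polynomial $p$ with these roots takes nonnegative integer values on the integers. Unless $p=p_0$, we have $\ell(p)\ge c-1>0$. Then $p/\ell(p)$ is feasible, and it is the only point of the hyperplane that vanishes at those roots. So it is a vertex, and different choices give different vertices. ∎

### Proof of Lemma 4

Let the integer $U\ge1$ bound all absolute entries of the summands. Give the pairs $(a,z)$ distinct *tags* $\theta_{a,z}\in\{1,\dots,nJ\}$. Put

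$$\pi=\frac1{2J+nJ^2},\qquad K_1=4U(nJ)^2,\qquad K_2=4K_1.$$

The states are $1,\dots,d$, two tag states $\oplus$ and $\ominus$, a neutral state and a trap. The observations are $1,\dots,J$ and are uniform unless stated otherwise. There are two kinds of action.

- **Opening action $a\le n$.** Every state moves to $\oplus$ with probability $J\pi$ and to $\ominus$ with probability $\pi\sum_z\theta_{a,z}$. A state $s\le d$ stays in place with probability $J\pi$. The remaining probability goes to the neutral state. In $\ominus$, observation $z$ has probability proportional to $\theta_{a,z}$. The reward is $-K_1-3\pi U\sum_z\theta_{a,z}^2$ in every state, with a further $-K_2$ in the trap.
- **Closing action $(a,z,y)$, for $y\in Y_{a,z}$.** Every state moves to the trap. The reward is $y_s$ in state $s\le d$, $-3U\theta_{a,z}^2$ in $\oplus$, $6U\theta_{a,z}$ in $\ominus$, $0$ in the neutral state and $-K_2$ in the trap.

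At time 1, every opening action is worse in every state than every closing action.

Suppose opening action $a$ and observation $z$, with tag $\theta$, are followed by a closing action with tag $\theta'$ and vector $y$. The contribution to coordinate $s$ of the candidate is

$$\pi\big(y_s+3U\theta^2-3U(\theta-\theta')^2\big),$$

where $y_s=0$ on the added states. So every choice with $\theta'\ne\theta$ is worse in every coordinate than every choice with $\theta'=\theta$. With matching tags, the candidate is

$$\pi(y,0)-K_1\mathbf 1-K_2e_{\rm trap},\qquad y\in Y_a.$$

A closing action at time 0 yields its reward vector minus $K_2\mathbf 1$, which is smaller in every coordinate. Discarding dominated reward vectors at time 1 does not change the value of any action. This proves both properties.

Finally, map all rewards into $(0,1]$ by one increasing affine map. The resulting scaling factor is inverse polynomial in $n$, $J$ and $U$. ∎

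### Proof of Lemma 5

Let $\xi\ge0$ with $|\xi|=m$, and put $\eta=K-\min_uu\cdot\xi$. Some block has mass at most 1, so $\eta\ge0$. On $\mathcal P$ we have $\eta=0$.

Every block satisfies $|\xi_j|\ge1-\eta/K$, and hence $|\xi_j|\le1+m\eta/K$. It follows that $g\cdot\xi\ge-(m+1)\eta$ for all $g\in\mathcal G$. By locality, $\xi$ is within $\ell_1$ distance $O(m^2\eta)$ of $\mathcal P$. Therefore

$$H(\xi)+\Lambda(K-\eta)\le\max_{\mathcal P}H+\Lambda K+\big(O(m^2)-\Lambda\big)\eta\le\max_{\mathcal P}H+\Lambda K.$$

Equality holds at a maximizer of $H$ on $\mathcal P$. Divide by $m$. ∎

### Proof of Proposition 6

Take $Q$ as in Lemma 3, and let the integer $W$ exceed the $\ell_1$ norm of all its vertices. The polytope

$$\mathcal P_0=\{\xi\in\mathbb R_+^{2k+1}:\ |\xi|=1,\ -W(\xi_1,\dots,\xi_{2k})\in Q\}$$

is an affine copy of a truncation of $Q$ that keeps every vertex. Inside the simplex, it is defined by $f-2k$ homogeneous inequalities.

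Hoffman's [1952] bound states that the distance to the solution set of a fixed feasible linear system is at most a constant times the largest violation. Hence $\mathcal P=\mathcal P_0^m$ is local, and $n:=|\mathcal U|\le(f-2k+1)m$.

**The objective.** For each $v\in\mathcal V$, choose a linear form $y_v$ that is $0$ at the corresponding vertex of $\mathcal P_0$ and at most $-1$ at all other vertices. For a clause $c$, let $Y_c$ contain $y_v$, placed in block $j$, whenever assigning $v$ to block $j$ satisfies $c$. Let $Y=\sum_cY_c$ and $H=h_Y$.

Each block meets $O(1)$ clauses, so the points of $Y$ have entries $O(1)$. The convex function $H$ is maximized on $\mathcal P$ at a vertex. There, each satisfied clause contributes $0$ and each other clause at most $-1$. Thus $\max_{\mathcal P}H$ is $0$ if $\Psi$ is satisfiable and at most $-1$ otherwise. It is always at least $-O(m)$.

**The run.** Write $\mathcal U=\{u_1,\dots,u_n\}$ and add two coordinates. The list consists of the singletons

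$$\alpha_i=\big(-m^3u_i,\ m^5i,\ m^5(n^2-i^2)\big)$$

and the sum $Y\times\{(0,0)\}$.

At the belief proportional to $(0,2i,1)$, the vector $\alpha_i$ beats every other point of the list by at least $m^5/(2n+1)=\Omega(m^4)$. So it is a vertex. A point of the last sum exceeds any $\alpha_i$ by at most $O(m^3)$ in each coordinate. Started on the first added coordinate, α-min therefore selects all the $\alpha_i$ before any other point.

The added entries of the $\alpha_i$ are nonnegative, so mass on those coordinates cannot increase the remaining gap. By Lemma 5, that gap is $(\max_{\mathcal P}H+m^3K)/m>0$. The two cases differ by at least $1/m$. Lemma 4 gives the instance, with $|S|=(2k+1)m+6$ and $E=n+|S|$. ∎

### Proof of Lemma 7

For each $v\in\mathcal V$, choose a positive rational vector $p_v$ in the interior of the normal cone of $Q$ at $v$. Choose an integer vector $e$ such that the *labels* $e\cdot v$, $v\in\mathcal V$, are distinct.

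Assign each clause to a block containing one of its variables. Let $J_i$ consist of $i$ and all blocks that meet the clauses assigned to $i$. Each $J_i$ has size $O(1)$, and each block lies in $O(1)$ of these sets.

Let $c_{ij}$, for $j\in J_i$, be successive powers of a large constant integer. Then the *code* $\chi_i(\lambda)=\sum_{j\in J_i}c_{ij}\lambda_j$ is injective on tuples of labels indexed by $J_i$. Let $\mathcal A_i$ contain the codes of the tuples that satisfy the clauses assigned to $i$. To make it nonempty, also include one bounded integer that is not a code.

Consider variables $(p_j,\mu_j,\lambda_j,y_j,\bar y_j)$ ranging over

$$R_j=\operatorname{conv}\{(p_v,\ p_v\cdot v,\ e\cdot v):v\in\mathcal V\}\times\operatorname{conv}\{(a,a^2):a\in\mathcal A_j\}.$$

The $R_j$ come from a fixed finite collection of polytopes. For a small rational constant $\kappa>0$, define

$$p'_j=p_j+\kappa\,e\sum_{i:\,j\in J_i}c_{ij}\big(2y_i-\chi_i(\lambda)\big),\qquad\Phi=\sum_j\big(h_Q(p'_j)-\mu_j-\kappa\bar y_j\big).$$

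**The maximum of $\Phi$.** The product $\prod_jR_j$ is the convex hull of the points obtained by choosing $v_j\in\mathcal V$ and $y_j\in\mathcal A_j$ for every $j$. At such a point, $p'_j-p_{v_j}=O(\kappa)$. So for small $\kappa$, the vector $p'_j$ is positive and lies in the normal cone at $v_j$. Since $e\cdot v_j=\lambda_j$, we obtain

$$\Phi=\kappa\sum_i\big[\chi_i(2y_i-\chi_i)-y_i^2\big]=-\kappa\sum_i(\chi_i-y_i)^2.$$

Each $p'_j$ is affine in the variables. It is therefore positive on the whole product, and $\Phi$ is convex there. Hence $\max\Phi=0$ if $\Psi$ is satisfiable, and $\max\Phi\le-\kappa$ otherwise.

**The polytope.** Let $\mathcal P$ be the image of $\prod_jR_j$ under

$$\xi_j=\frac1W\big(p'_j;\ \ L-\mu_j-\kappa\bar y_j,\ 0;\ \ L+\lambda_j,\ L+y_j,\ L+\bar y_j,\ \mathrm{slack}_j\big).$$

The slack makes $|\xi_j|=1$. The constant $L$, and then the constant $W$, are chosen large enough that all entries are nonnegative. The flags vanish, and $h_{X^m}(\xi)=(\Phi+mL)/W$ on $\mathcal P$. So we may take $c_1=L/W$ and $c_2=\kappa/W$.

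**Locality.** Ignoring flags and slacks, the map above is an affine bijection. Indeed, $\lambda,y,\bar y,\mu$ can be read from $\xi$, and then $p_j$ can be recovered from $p'_j$. In both directions, each coordinate depends on $O(1)$ coordinates and affects $O(1)$ coordinates, with coefficients from a fixed finite set.

Substitute the inverse map into fixed inequality descriptions of the $R_j$. Homogenize using $|\xi_j|=1$, clear denominators, and add the constraints that the flags are at most $0$. This describes $\mathcal P$ by a sparse family of bounded integer vectors.

If $\xi\ge0$ violates these constraints by at most $\eta$, its preimage violates those of each $R_j$ by $O(\eta)$. By Hoffman's bound, the preimage is within $O(\eta)$ of $\prod_jR_j$ in every coordinate. Mapping forward gives a point of $\mathcal P$ within $O(\eta)$ of $\xi$ in every coordinate, including the flags and slacks. ∎

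### Proof of Lemma 8

By sparsity, the blocks can be coloured greedily with $O(1)$ colours so that no vector of $\mathcal W$ touches two blocks of one colour. A *class* consists of the coordinates in a given position of all blocks of a given colour. There are $O(1)$ classes. Let $\sigma_c(x)$ be the sum of $x$ over class $c$. Put

$$\psi(\sigma)=-\varepsilon\sum_{n\in\mathcal N}\max(0,\sigma+n),$$

where $\varepsilon>0$ is inverse polynomial and small enough that $\psi\ge-1$ on $(-\infty,m\rho]$. This function is concave, nonincreasing and nonpositive. Its breakpoints are the numbers $-n$ for $n\in\mathcal N$. Define

$$D'=\{(x,\zeta):\ x\in X^m,\ \zeta_c\le\psi(\sigma_c(x))\text{ for all classes }c\}.$$

This adds $O(1)$ inequalities to those of $X^m$. The recession cone is the nonpositive orthant, so $D'$ is a lower polyhedron. Property 1 is immediate.

**Property 2.** Let $\operatorname{lift}(u)$ have $x=-u$ and $\zeta_c=\psi(\sigma_c(-u))$. Suppose it is the midpoint of two points of $D'$. Since $0$ is a vertex of $X$, both points vanish on the blocks that $u$ does not touch.

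Let $s$ be a coordinate of a touched block, and let $c$ be its class. By the colouring, $\sigma_c(x)=x_s$ at both points. Since $(-u_s,\psi(-u_s))$ is a vertex of the hypograph of $\psi$, both have $x_s=-u_s$. So both have $x=-u$. The upper bounds on $\zeta$ are tight at the midpoint, so the two points coincide.

**Property 3.** Let $X_\rho$ be the polytope of points of $X$ with all entries at least $-\rho$. A *pattern* selects some classes and, for each selected class $c$, a coordinate $s_c\in c$ and a number $n_c\in\mathcal N$. There are polynomially many patterns.

A pattern defines a map on $X_\rho^m$. It resets each $x_{s_c}$ so that $\sigma_c(x)=-n_c$, keeps the other coordinates, and appends $\zeta_c=\psi(\sigma_c(x))$ for every class.

A reset coordinate is at most $-n_c+m\rho<-\rho$. It has thus been lowered, and the image lies in $D'$. For a selected class, $\zeta_c$ is constant. For any other class, $|\sigma_c|\le m\rho$, and $\psi$ is affine on that interval. So the map is affine. Its image is therefore the convex hull of a Minkowski sum of $m$ explicit sets of size $O(1)$, with polynomially bounded entries.

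It remains to show that every vertex $(x,\zeta)$ of $D'$ lies in such an image. At a vertex, $\zeta_c=\psi(\sigma_c(x))$ for all $c$. Call a coordinate *deep* if $x_s<-\rho$.

The point $x$ lies below a convex combination of vertices of $X^m$, whose entries are at least $-\rho$. Hence raising all deep coordinates to $-\rho$ gives a point $x'\in X_\rho^m$. For the same reason, deep coordinates can be moved slightly in either direction within $X^m$.

A class cannot contain two deep coordinates, since they could be moved in opposite directions with $\zeta$ unchanged. If a class contains one, then $\sigma_c(x)$ is a breakpoint. Otherwise that coordinate could move both ways, with $\zeta_c$ following affinely. So the deep coordinates define a pattern, and its map sends $x'$ to $(x,\zeta)$. ∎

### Proof of Proposition 9

Take $\mathcal P$ from Lemma 7, with its family $\mathcal U$, and let $H=h_{X^m}$. Set

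$$\Lambda_1=m^4,\qquad\Lambda_2=m^5,\qquad\Lambda_3=4m^6,\qquad\Lambda_4=m^8,$$

$$o_j=m\big(\Lambda_2\mathbf 1_j+2\rho\,e_{\mathrm{flag}(j)}\big).$$

Apply Lemma 8 to $\mathcal W=\Lambda_1\mathcal U\cup\{o_1,\dots,o_m\}$ to obtain $D'$.

**The instance.** Let $\ell=\lceil\log_2|\mathcal U|\rceil$, and let $\omega$ range over $\{(1,0),(0,1)\}^\ell$. Fix a surjection $\omega\mapsto u_\omega$ onto $\mathcal U$. Let $D''\subset\mathbb R^{2\ell+1}$ be the lower polyhedron whose vertices are the points $(\Lambda_4\omega,0)$ and the *apex* $(0,\Lambda_3)$. Call its last coordinate $*$.

The polyhedron $D''$ is described by $6\ell+1$ inequalities. One is $y_*\le\Lambda_3$. The others say that, for each coordinate pair $(y_i,y_i')$, each of $y_i$, $y'_i$ and $y_i+y_i'$ is at most $\Lambda_4$ and at most $\Lambda_4(1-y_*/\Lambda_3)$.

Let $D=D'\times D''$. It has the dimension and number of facets claimed, and redundant inequalities can be removed by linear programming. We generate $D$ by the following list, in this order:

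1. the *guards* $(\operatorname{lift}(\Lambda_1u_\omega),\ \Lambda_4\omega,\ 0)$, as singletons;
2. the *anchors* $(\operatorname{lift}(o_j),\ 0,\ \Lambda_3)$ for $j=1,\dots,m$, as singletons;
3. the sums generating $D'$, each with the vertex set of $D''$ as a further summand.

Guards and anchors are vertices of $D$. Together they form $\tilde\Gamma_0$. Write a belief as $(b,b',b'',b_*)$. Here $b$ is on the blocks, $b'$ is on the additional coordinates of $D'$, and $(b'',b_*)$ is on the coordinates of $D''$.

**Selecting the guards.** Start from the belief concentrated on $*$, which selects anchor 1.

Suppose some guard $\omega$ is missing. Let $g''$ be the gap of the factor $D''$ relative to the $D''$-parts of the selected vectors. The belief $b''=\omega/\ell$ shows that $g''\ge\Lambda_4/\ell$. The gap at any belief is at most

$$O(m^6)\,(|b|+|b'|)+g''\,(|b''|+b_*),$$

and the value $g''$ is attained. So every maximizer has $b=0$ and $b'=0$.

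At such a belief only the $D''$-part matters. The apex is not optimal, since anchor 1 is selected and the gap is positive. So the first optimal action is a guard, and it is a new one. Thus α-min selects all the guards.

**A bound for the remaining steps.** Suppose the guards and anchors $1,\dots,i$ have been selected. A vertex of $D$ with $D''$-part $(\Lambda_4\omega,0)$ exceeds guard $\omega$ by at most $O(\Lambda_1)$ in each coordinate. We will find gaps of at least $\Lambda_2/2$, so only vertices whose $D''$-part is the apex matter.

Let $G$ be the gap that these vertices give at a belief, and let $\bar o=\frac1i\sum_{j\le i}o_j$. Their best value is at most $H(b)+\Lambda_3b_*$. For any $\delta\in[0,1]$, the current lower bound is at least $1-\delta$ times the average value of the selected anchors plus $\delta$ times the value of the best guard. Hence

$$G\le H(b)+(1-\delta)\,\bar o\cdot b+\delta\Lambda_1\min_{u\in\mathcal U}u\cdot b+|b'|+\delta\Lambda_3b_*.\tag{3}$$

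Equality holds in (3) if

$$b'=0,\quad b''=0,\quad o_1\cdot b=\dots=o_i\cdot b=\Lambda_3b_*+\Lambda_1\min_uu\cdot b,\tag{4}$$

because the selected anchors and the best guard then have the same value.

**Selecting the anchors.** Let $i<m$. Put $\theta=m(\Lambda_2+2\rho)/i$ and $\delta=\theta/(\Lambda_3+\theta)$. Then $\delta<1/2$, and

$$g:=\delta\Lambda_3=(1-\delta)\theta\ge\Lambda_2/2.$$

In (3), bound $\min_uu\cdot b$ by $K$ times the mass of block $i+1$. Bound $H(b)$ by $\rho$ times the mass of $b$ outside the flags. The result is a linear function with the following coefficients.

- On $*$ and on the flags of the first $i$ blocks, the coefficient is $g$.
- On the other coordinates of those blocks, it is $\rho+(1-\delta)(\theta-2\rho m/i)<g$.
- Everywhere else, it is at most $\rho+K\Lambda_1<g$.

The value $g$ is attained by spreading $b$ evenly over the first $i$ flags and choosing $b_*$ to satisfy (4). So the gap is $g$, and every maximizer is supported on these flags and $*$.

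At such a maximizer $H(b)=0$, so the backup has value $\Lambda_3b_*$. Anchor $i+1$ attains this value. All earlier entries of the list are already selected, so they are not optimal. The first-action rule therefore selects anchor $i+1$. By induction, α-min reaches $\tilde\Gamma_0$.

**The hard call.** Now $i=m$. Put

$$H^*=\frac1m\max_{\mathcal P}H\in[0,\rho],\qquad\theta=\frac{\Lambda_1K}m,\qquad\delta=\frac{H^*+\Lambda_2}{\Lambda_3+\Lambda_2-\theta}.$$

Then $1/(5m)\le\delta<1$, and

$$\delta\Lambda_3=H^*+(1-\delta)\Lambda_2+\delta\theta\ge\Lambda_2/2.$$

Let $\operatorname{fl}(b)$ be the total mass on the flags, so that $\bar o\cdot b=\Lambda_2|b|+2\rho\operatorname{fl}(b)$. The function $H+2\rho(1-\delta)\operatorname{fl}$ is $3\rho$-Lipschitz and equals $H$ on $\mathcal P$. Apply Lemma 5 to it with multiplier $\delta\Lambda_1\ge m^3/5$. Inequality (3) becomes

$$G\le\big(H^*+(1-\delta)\Lambda_2+\delta\theta\big)|b|+|b'|+\delta\Lambda_3b_*\le\delta\Lambda_3.$$

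For equality, take $b$ proportional to a maximizer of $H$ on $\mathcal P$, with $b'=0$, $b''=0$ and $b_*=(\Lambda_2-\theta)|b|/\Lambda_3$. This belief satisfies (4). Therefore

$$\operatorname{gap}(\tilde\Gamma_0)=\frac{\Lambda_3\,(H^*+\Lambda_2)}{\Lambda_3+\Lambda_2-\theta}.$$

By Lemma 7, $H^*=c_1$ if $\Psi$ is satisfiable, and $H^*\le c_1-c_2/m$ otherwise. The two cases give gaps that differ by at least $c_2/(2m)$. Lemma 4 turns the list into the required instance, adding four states and four facets. ∎

### Proof of Theorem 10

Part (a) is Proposition 2. For (b), let $\lambda=1/\beta+1/(\beta\gamma)^2>1$.

For each $n$, some term of the binomial expansion of $\lambda^n$ is at least $\lambda^n/(n+1)$. So there is a $k\le n$ such that, with $f=n+k$,

$$\binom{f-k}{k}\ge\frac{\lambda^n}{n+1}\,\beta^f\gamma^{2k}.$$

Fix $n$ with $\lambda^n/(n+1)\ge8\beta(\beta\gamma)^6$. Since $\beta^f\gamma^{2k}\ge1$, the binomial coefficient exceeds 8, so $f>2k\ge2$. Also $2^w\ge\frac14\binom{f-k}{k}$. Hence

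$$\beta^{f+2}\gamma^{2k+1}\le\beta^{f+7}\gamma^{2k+6}\le2^{w-1}.\tag{5}$$

The number $w$ depends only on $\beta$ and $\gamma$.

Suppose an algorithm with either running time exists. Given any $q$ and a $q$-CNF with $\nu$ variables, apply the Sparsification Lemma with $\delta=1/(2w)$. Discard the formulas that contain an empty clause, and pad the others to $m=\lceil\nu/w\rceil$ blocks. Encode each formula using Proposition 9 for the parameter $F$, or Proposition 6 for $E$.

By (5), each instance is solved in time $2^{(w-1)m}\operatorname{poly}(m)$. Evaluating the gap at the returned belief decides the formula. The total time is

$$2^{(1-1/(2w))\nu}\operatorname{poly}(\nu)=O\big(2^{(1-1/(3w))\nu}\big)$$

for every fixed $q$. This contradicts SETH. The further restrictions in the theorem are those guaranteed by the two propositions. ∎

### Proof of Corollary 11

If (2) holds, list the vertices of the first polytope by Lemma 1, and test each for membership in the second by linear programming.

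For the converse, take the instance of Proposition 9 and put $Y=\tilde\Gamma_0+(g^*-\epsilon)\mathbf 1$. Comparing support functions shows that $\Psi$ is unsatisfiable exactly when $D_0\subseteq Y^\downarrow$.

Intersect $D_0$ with the halfspace $\sum_s\alpha_s\ge-R$, where $R$ has polynomial bit length and is large enough to keep every vertex. This gives a polytope with $F+1$ inequalities, which lies in $Y^\downarrow$ exactly when $D_0$ does.

Let $R'=R+\max_{y\in Y}\|y\|_1$. A point of that polytope lies in $Y^\downarrow$ exactly when it lies in the convex hull of the points $y$ and $y-R'e_s$, for $y\in Y$ and $s\in S$. We obtain a containment instance of polynomial size with $n=F+1$ and $d=|S|$. The calculation in the proof of Theorem 10 now applies. ∎
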